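\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\mathrm{w}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}[1]{\mathrm{tr}(#1)}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{An elementary proof of the spiked model asymptotics\\ for PCA with heteroscedastic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Leeb and Romanov on the singular values and the weighted singular vector angles in the Gaussian spiked model, and of its companion for heteroscedastic noise. The original proof quotes the classical phase transition for spiked matrices. We prove that as well, assuming no result from random matrix theory. After a Householder reduction, the triangle inequality and a geometric test vector bound the top singular values from above and below by the maximum of the same scalar quadratic. The slack between the two bounds is a sum of nonnegative terms, and their vanishing determines the angles. One argument covers every fixed rank, every aspect ratio, and signals above, at and below the detection threshold, with almost sure convergence. It uses no resolvent, Stieltjes transform, limiting spectral distribution or Gaussian comparison inequality.
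\end{abstract}

\section{Introduction}

In the \emph{spiked model} \cite{johnstone}, one observes a matrix of fixed rank corrupted by additive noise, and both dimensions grow proportionally. The top singular values and singular vectors of the observation are then inconsistent estimates of those of the signal. Their errors have explicit limits, which change form when the signal strength crosses a threshold \cite{bbp,baik-silverstein,paul,bgn}. Optimal spectral shrinkers are computed from these limits.

For heteroscedastic noise, Leeb and Romanov \cite{lr} whiten the data, shrink its spectrum, and undo the whitening. The last operation distorts angles, so they need the limits of \emph{weighted} inner products between singular vectors. Their main theorem \cite[Theorem 3.1]{lr} supplies these limits, and a companion \cite[Theorem 3.2]{lr} expresses them in the original coordinates.

The proof in \cite{lr} begins by quoting the limits of the singular values and of the unweighted angles. Most of the difficulty lies in that quotation, whose standard proofs rest in turn on the Marchenko--Pastur law and on the convergence of the norm of the noise. Here we prove both theorems from the beginning. The only probabilistic tools are the rotation invariance of the Gaussian distribution, Markov's inequality with a sixth moment, and the Borel--Cantelli lemma.

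\subsection{Overview of results}

\subsubsection{Singular values and angles from one quadratic}

Consider one spike of variance $\ell$, at aspect ratio $\gamma$. In a suitable orthonormal basis, the data matrix $Y$ satisfies
\begin{align}
\|Yy\|^2 = (1+\ell)y_1^2+\sum_{i\ge1}(a_iy_i+b_iy_{i+1})^2+o(1)
\end{align}
for unit vectors $y$. Asymptotically $0\le a_i\le\sqrt\gamma$ and $0\le b_i\le1$, and the upper values are attained for each fixed $i$. Put $q=\sqrt{1-y_1^2}$. By the triangle inequality, $\|Yy\|^2$ is asymptotically at most
\begin{align}
f(q)=(1+\ell)(1-q^2)+(\sqrt\gamma+q)^2,
\end{align}
and the vector $y\propto(1,q,q^2,\dots)$ attains this bound. So the maximum of $f$ on $[0,1]$ gives the top singular value, and the maximizer gives the angle. The phase transition occurs when the vertex of the parabola passes the endpoint $q=1$. With several spikes, a single inequality, \eqref{eq-slack} below, gives all the limits together, including the vanishing of the cross terms.

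\subsubsection{Weighted angles and unwhitening}

The component of an empirical singular vector orthogonal to the signal has a uniformly random direction. As in \cite{lr}, this converts unweighted angles into weighted ones. We obtain all the weighted limits from one estimate on a quadratic form, by polarization. The heteroscedastic theorem follows on taking the noise covariance as the weight.

\subsection{Related work}

\subsubsection{Proofs by resolvents}

Paul \cite{paul} and Nadler \cite{nadler} separate the rows that carry signal from those that do not, and we start in the same way. They go on to solve an eigenvalue equation involving the spectrum of the noise block, which they evaluate by the Marchenko--Pastur law. Benaych-Georges and Nadakuditi \cite{bgn} take as given the limiting spectrum and norm of the noise. They locate the outliers as zeros of a $2r$-by-$2r$ determinant, and find the angles from the derivative of an integral transform. Singular vectors at or below the threshold require a separate theorem there, stated for rank one. Noiry \cite{noiry} has a short derivation of the angle of an outlier as a residue, given the limits of the resolvent entries. Resolvent methods reach well beyond Gaussian noise. For the Gaussian model of \cite{lr}, none of these inputs turns out to be needed.

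\subsubsection{Proofs by Gaussian comparison}

Peng \cite{peng} proves deviation bounds for spiked eigenvalues by slicing the sphere according to the overlap with the spike and maximizing a scalar function. Our upper bound uses the same idea. In \cite{peng} the slices are controlled by Slepian's lemma, Gaussian concentration and a net, while the matching test vectors are built from resolvents and evaluated with the limiting spectral law. Here the two bounds come from the triangle inequality and a geometric series.

\subsubsection{Tridiagonal and band models}

The Householder reduction of Gaussian matrices goes back to Trotter \cite{trotter} and to Silverstein \cite{silverstein}, who used it to bound extreme Wishart eigenvalues; see also \cite{de}. Bloemendal and Vir\'ag \cite{bv1,bv2} adapted it to spiked matrices in order to study fluctuations near the threshold. The band matrix in our Lemma \ref{lem-band} is theirs \cite[Section 2.2]{bv2}, and we include its derivation.

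The closest precedent for our argument is in the lecture notes of Holcomb and Vir\'ag \cite{hv}, where the tridiagonal model yields a quick proof of the transition for the top eigenvalue of a symmetric Gaussian matrix with one spike. It is also classical that a constant Jacobi matrix perturbed at its boundary has geometric bound states. Our contribution is the comparison of the two bounds that leads to \eqref{eq-slack}. It yields the singular vectors at any fixed rank without a spectral analysis of a limiting operator, and it applies unchanged at the edge of the bulk, where there is no spectral gap. We do not know of an earlier proof along these lines.

\subsubsection{Weighted inner products}

The use of rotation invariance in Section \ref{sec-weights} is taken from \cite{lr}, where a special case of the weighted norm formula is attributed to \cite{epca}. Leeb \cite{leeb} later treated weighted inner products between different components. We claim no novelty for the limiting formulas.

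\subsection{Outline of the paper}

Section \ref{sec-prelims} sets up the models and records the one tail bound we use. Section \ref{sec-theory} states the two theorems and relates their formulas to a quadratic. Section \ref{sec-conclusion} concludes. The complete proofs are in Appendix \ref{sec-proofs}.

\section{Preliminaries}
\label{sec-prelims}

\subsection{The observation model}

Let $G$ be a $p$-by-$n$ matrix with iid $N(0,1/n)$ entries. The signal is the $p$-by-$n$ matrix
\begin{align}
\label{eq-signal}
X=\sum_{k=1}^r\ell_k^{1/2}u_kz_k^\top .
\end{align}
The rank $r$ and the variances $\ell_k>0$ are fixed. The principal components (PCs) $u_k\in\R^p$ are deterministic and orthonormal. The factor vectors $z_k\in\R^n$ are independent of the noise, and almost surely
\begin{align}
\label{eq-factors}
\langle z_j,z_k\rangle\to\delta_{jk}.
\end{align}
All limits are taken as $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$. For vectors and matrices, $o(1)$ refers to the Euclidean norm and the operator norm.

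\begin{rmk}
This includes both settings considered in \cite{lr}. If the columns of $\sqrt n X$ are iid with uncorrelated, standardized factor values, then \eqref{eq-factors} is the strong law of large numbers. If $X$ is any matrix with fixed singular values, take the $z_k$ to be its right singular vectors. Variances that only converge are covered too, by rescaling $z_k$.
\end{rmk}

\subsubsection{White noise}

In the \emph{white model} we observe $Y=X+G$, and $\ell_1>\dots>\ell_r$. We write $v_k$ for the right singular vectors of $X$. We write $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ for the singular values of $Y$, and $\hat u_k$, $\hat v_k$ for its left and right singular vectors, with signs chosen so that $\langle u_k,\hat u_k\rangle\ge0$. If $\ell_k>\sqrt\gamma$, define positive numbers $\sigma_k$, $c_k$, $\tilde c_k$ by
\begin{align}
\label{eq-limits}
\sigma_k^2=(1+\ell_k)\left(1+\frac{\gamma}{\ell_k}\right),\qquad
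c_k^2=\frac{1-\gamma/\ell_k^2}{1+\gamma/\ell_k},\qquad
\tilde c_k^2=\frac{1-\gamma/\ell_k^2}{1+1/\ell_k}.
\end{align}
If $\ell_k\le\sqrt\gamma$, put $\sigma_k=1+\sqrt\gamma$ and $c_k=\tilde c_k=0$. In both cases let $s_k^2=1-c_k^2$.

\subsubsection{Heteroscedastic noise}

In the \emph{heteroscedastic model} we observe $Y=X+\Sigma_\ep^{1/2}G$, and the $\ell_k$ need not be ordered or distinct. Put $W=\Sigma_\ep^{-1/2}$ and $\Sigma_x=\sum_k\ell_ku_ku_k^\top$. Following \cite[Section 2.1]{lr}, we assume:
\begin{enumerate}
\item The spectrum of $\Sigma_\ep$ stays in a compact subset of $(0,\infty)$, and $\tr{\Sigma_\ep}/p\to\mu_\ep$.
\item The nonzero eigenvalues of $W\Sigma_xW$ equal, or converge to, numbers $\ell_1^{\wh}>\dots>\ell_r^{\wh}>0$.
\item The corresponding unit eigenvectors $u_k^{\wh}$ satisfy $\|W^{-1}u_k^{\wh}\|^{-2}\to\tau_k$.
\end{enumerate}

The whitened matrix $Y^{\wh}=WX+G$ follows the white model with variances $\ell_k^{\wh}$ and PCs $u_k^{\wh}$. Indeed, $WX=FZ^\top$, where $F$ has columns $\ell_k^{1/2}Wu_k$ and $Z$ has columns $z_k$. Since $FF^\top=W\Sigma_xW$, inserting the SVD of $F$ puts $WX$ in the form \eqref{eq-signal}--\eqref{eq-factors}. We mark all quantities of this white model with a superscript $\wh$. In the heteroscedastic model, $\hat u_k$ and $\overline u_k$ denote the unwhitened vectors
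\begin{align}
\hat u_k=\frac{W^{-1}\hat u_k^{\wh}}{\|W^{-1}\hat u_k^{\wh}\|},\qquad
\overline u_k=\frac{W^{-1}u_k^{\wh}}{\|W^{-1}u_k^{\wh}\|}.
\end{align}

\subsection{A tail bound}

Let $g\sim N(0,I_N)$ with $N\le Cn$, and let $M$ be a deterministic symmetric matrix with $\|M\|_{\op}\le C$. For every $\epsilon>0$,
\begin{align}
\label{eq-tail}
\P\left(|g^\top Mg-\tr{M}|>\epsilon n\right)=O(n^{-3}),
\end{align}
with a constant depending only on $C$ and $\epsilon$. To see this, diagonalize $M$, so that $g^\top Mg-\tr{M}$ becomes a sum $\sum_i\lambda_i(g_i^2-1)$ of independent centered terms. In its sixth moment, only products in which no index occurs exactly once contribute, and there are $O(N^3)$ of them. Markov's inequality gives \eqref{eq-tail}. The bound remains summable after a union over $O(n)$ events, so the Borel--Cantelli lemma turns each use of it below into an almost sure statement.

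\section{Asymptotic theory}
\label{sec-theory}

Parts \ref{part-values}--\ref{part-right} of the first theorem are \cite[Theorem 3.1]{lr}. Part \ref{part-all} comes out of the same proof, and is what we use for heteroscedastic noise.

\begin{thm}
\label{thm-white}
In the white model, let $A=A_p$ be deterministic, symmetric, positive-definite matrices of bounded operator norm. Suppose $\tr{A}/p\to\mu_a$ and $\|A^{1/2}u_k\|^{-2}\to\tau_k^a<\infty$ for each $k$. Then almost surely, for all $1\le j,k\le r$:
\begin{enumerate}
\item \label{part-values}
$\hat\sigma_k\to\sigma_k$.
\item \label{part-norm}
$\|A^{1/2}\hat u_k\|^2\to c_k^2/\tau_k^a+s_k^2\mu_a$.
\item \label{part-product}
$\langle Au_k,\hat u_k\rangle^2\to(c_k/\tau_k^a)^2$.
\item \label{part-right}
$\langle v_j,\hat v_k\rangle^2\to\delta_{jk}\tilde c_k^2$.
\item \label{part-all}
$u_j^\top A\hat u_k=c_k\,u_j^\top Au_k+o(1)$ and
$\hat u_j^\top A\hat u_k=c_jc_k\,u_j^\top Au_k+\delta_{jk}s_k^2\mu_a+o(1)$.
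\end{enumerate}
\end{thm}

The second theorem is \cite[Theorem 3.2]{lr}.

\begin{thm}
\label{thm-colored}
In the heteroscedastic model, suppose $u_j^\top W^2u_k\to0$ for $j\ne k$, and label the PCs in decreasing order of $\ell_k\|Wu_k\|^2$. Then almost surely, for all $1\le j,k\le r$:
\begin{enumerate}
\item \label{col-u}
$\langle u_k,\overline u_k\rangle^2\to1$.
\item \label{col-v}
$\langle z_k,v_k^{\wh}\rangle^2\to1$. If $\ell_k$ differs from the other variances, so that it singles out a right singular vector $v_k$ of $X$, then also $\langle v_k,v_k^{\wh}\rangle^2\to1$.
\item \label{col-cos}
$\displaystyle\langle u_j,\hat u_k\rangle^2\to\delta_{jk}\,\frac{(c_k^{\wh})^2}{(c_k^{\wh})^2+(s_k^{\wh})^2\mu_\ep\tau_k}$.
\item \label{col-orth}
$\langle\hat u_j,\hat u_k\rangle^2\to\delta_{jk}$.
\item \label{col-tau}
$\|Wu_k\|^2\to\tau_k$.
\item \label{col-ell}
$\ell_k^{\wh}=\ell_k\tau_k$.
\end{enumerate}
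\end{thm}

\begin{rmk}
The statement makes two conventions of \cite{lr} explicit. First, the labeling is the one that pairs $u_k$ with $u_k^{\wh}$. By part \ref{col-ell} it satisfies $\ell_1\tau_1>\dots>\ell_r\tau_r$, as required there. Second, the proof in \cite{lr} identifies $v_k$ with the normalized factor vector $z_k$, and when variances coincide part \ref{col-v} has to be read in that way. For example, with $r=2$, $\ell_1=\ell_2$ and Gaussian factors, the right singular vectors of $X$ are asymptotically a uniformly random rotation of $z_1,z_2$.
\end{rmk}

Both theorems are proved in Appendix \ref{sec-proofs}. The following observation is the only calculation with the formulas \eqref{eq-limits} that the core of the proof requires.

\subsection{The quadratic behind the formulas}

For $0\le q\le1$, define
\begin{align}
\label{eq-f}
f_k(q)=(1+\ell_k)(1-q^2)+(\sqrt\gamma+q)^2
=(1+\ell_k)\left(1+\frac\gamma{\ell_k}\right)-\ell_k\left(q-\frac{\sqrt\gamma}{\ell_k}\right)^2 .
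\end{align}
Its unique maximizer on $[0,1]$ is $q_k=\min\{1,\sqrt\gamma/\ell_k\}$. On both sides of the threshold,
\begin{align}
\label{eq-fmax}
f_k(q_k)=\sigma_k^2,\qquad (1+\ell_k)(1-q_k^2)=\sigma_k^2c_k^2 .
\end{align}
If $j<k$, then $f_j\ge f_k$ and hence $\sigma_j\ge\sigma_k$. Since $\ell+\gamma/\ell$ is strictly increasing for $\ell\ge\sqrt\gamma$, the equality $\sigma_j=\sigma_k$ holds only if $q_j=q_k=1$.

\section{Conclusions and future work}
\label{sec-conclusion}

The limits underlying optimal shrinkage with whitening can be read off from the quadratic \eqref{eq-f}. Its maximum is the squared singular value, and its maximizer determines the angles. Because the upper and lower bounds agree, no prior knowledge of the noise spectrum is needed, and weak signals need no separate treatment.

Like the theorems it proves, the argument is confined to Gaussian noise, which enters through the Householder reduction and the uniform direction of the residuals. A natural next step is to track the error in \eqref{eq-slack}, in order to obtain finite-sample bounds on the angles near the threshold.

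\appendix

\section{Proofs from Section \ref{sec-theory}}
\label{sec-proofs}

We condition on the signal throughout, so that the $z_k$ are deterministic and satisfy \eqref{eq-factors}.

\subsection{Proof of Theorem \ref{thm-white}}

\subsubsection{Choosing a basis}

We have $Y^\top u_k=\ell_k^{1/2}z_k+g_k/\sqrt n$, where $g_1,\dots,g_r$ are independent standard Gaussian vectors. By \eqref{eq-tail}, $\langle g_j,g_k\rangle/n\to\delta_{jk}$ and $\langle z_j,g_k\rangle^2/n\to0$ almost surely. Hence $\langle Y^\top u_j,Y^\top u_k\rangle\to(1+\ell_k)\delta_{jk}$, and Gram--Schmidt applied to the vectors $Y^\top u_k$ gives orthonormal $\phi_1,\dots,\phi_r\in\R^n$ with
\begin{align}
\label{eq-rows}
Y^\top u_k=\sqrt{1+\ell_k}\,\phi_k+o(1).
\end{align}

\begin{lem}
\label{lem-band}
One can extend $\phi_1,\dots,\phi_r$ to a random orthonormal basis $\phi_1,\dots,\phi_n$ of $\R^n$, and find random numbers $a_i,b_i\ge0$, so that the following hold almost surely.
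\begin{enumerate}
\item For each fixed $i$, $a_i\to\sqrt\gamma$ and $b_i\to1$. Moreover, $\sup_ia_i\le\sqrt\gamma+o(1)$ and $\sup_ib_i\le1+o(1)$.
\item Write $y_i=\langle\phi_i,y\rangle$, with $y_i=0$ for $i>n$. Uniformly over unit vectors $y$,
\begin{align}
\label{eq-Q}
\|Yy\|^2=Q(y)+o(1),\qquad
Q(y)=\sum_{j=1}^r(1+\ell_j)y_j^2+\sum_{i\ge1}(a_iy_i+b_iy_{i+r})^2 .
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
Put $p'=p-r$ and $H=U_\perp^\top Y=U_\perp^\top G$, where the $p'$ columns of $U_\perp$ complete $u_1,\dots,u_r$ to an orthonormal basis. By \eqref{eq-rows},
\begin{align}
\|Yy\|^2=\sum_{j=1}^r(1+\ell_j)y_j^2+\|Hy\|^2+o(1).
\end{align}
The matrix $H$ is independent of $\phi_1,\dots,\phi_r$. Condition on these vectors, and express $H$ in any fixed orthonormal basis that begins with them. Its entries are still iid $N(0,1/n)$. For $i=1,\dots,\min(p',n)$ in turn, make two Householder reflections:
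\begin{enumerate}
\item[(a)] Act on rows $i,\dots,p'$ to send the column segment $(H_{ii},\dots,H_{p'i})$ to $(a_i,0,\dots,0)$, where $a_i$ is its length.
\item[(b)] If $i+r\le n$, act on columns $i+r,\dots,n$ to send the row segment $(H_{i,i+r},\dots,H_{in})$ to $(b_i,0,\dots,0)$, where $b_i$ is its length.
\end{enumerate}
Set all other $a_i$ and $b_i$ to zero. The row operations preserve $\|Hy\|$. The column operations change the basis of $\R^n$ without moving its first $r$ vectors, and we let $\phi_1,\dots,\phi_n$ be the final basis.

Each reflection depends only on its own segment. Every other part of a column or row on which it acts consists either entirely of zeros created earlier, or entirely of entries that have not yet belonged to a segment. By induction and rotation invariance, entries of the latter kind remain iid $N(0,1/n)$ given the segments used so far. The final matrix therefore vanishes outside the band $i\le j\le i+r$. Its outer diagonals hold the $a_i$ and $b_i$, with
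\begin{align}
na_i^2\sim\chi^2_{p'-i+1},\qquad nb_i^2\sim\chi^2_{n-r-i+1},
\end{align}
and the entries strictly between them are $N(0,1/n)$.

By \eqref{eq-tail} and a union bound, the squares of these $O(n)$ entries are almost surely within $o(1)$ of their means, uniformly. This proves the first claim. It also shows that each of the $r-1$ inner diagonals has operator norm $o(1)$. Discarding them gives the second claim.
\end{proof}

Until we reach \eqref{eq-left}, the argument is deterministic: we fix an outcome for which \eqref{eq-rows} and the conclusions of the lemma hold.

\subsubsection{Two bounds}

For a unit vector $y$, let $q(y)=(\sum_{i>r}y_i^2)^{1/2}$. The sequences $(a_iy_i)_i$ and $(b_iy_{i+r})_i$ have Euclidean norms at most $\sqrt\gamma+o(1)$ and $q(y)+o(1)$. The triangle inequality in \eqref{eq-Q} gives, uniformly in $y$,
\begin{align}
\label{eq-upper}
\|Yy\|^2\le\sum_{j=1}^r(1+\ell_j)y_j^2+\bigl(\sqrt\gamma+q(y)\bigr)^2+o(1).
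\end{align}

For a bound in the other direction, fix $0<q<1$. For $1\le j\le r$, let $x^{(j)}$ be the normalization of the finite sum $\phi_j+q\phi_{j+r}+q^2\phi_{j+2r}+\cdots$. For each fixed $i\ge0$, its coordinate of index $j+ir$ tends to $\sqrt{1-q^2}\,q^i$. All terms of $Q$ are nonnegative, so Fatou's lemma gives
\begin{align}
\liminf Q(x^{(j)})\ge(1+\ell_j)(1-q^2)+\sum_{i\ge0}(1-q^2)q^{2i}(\sqrt\gamma+q)^2=f_j(q).
\end{align}
The $x^{(j)}$ are supported on different residue classes modulo $r$, and each term of $Q$ involves only one class. So they are orthonormal, and $Q(\sum_j\alpha_jx^{(j)})=\sum_j\alpha_j^2Q(x^{(j)})$. Since $f_j\ge f_k$ for $j\le k$, we have $\|Yy\|^2\ge f_k(q)-o(1)$ for all unit $y$ in the span of $x^{(1)},\dots,x^{(k)}$. By the min-max principle, $\liminf\hat\sigma_k^2\ge f_k(q)$. Letting $q\to q_k$,
\begin{align}
\label{eq-lower}
\hat\sigma_k^2\ge\sigma_k^2-o(1),\qquad 1\le k\le r.
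\end{align}

\subsubsection{Comparing the bounds}

Fix $k$, and let $m\le k$ be the smallest index with $\sigma_m=\sigma_k$. The span of $\hat v_1,\dots,\hat v_{m-1},\hat v_k$ has dimension $m$, so it contains a unit vector
\begin{align}
y=\beta\hat v_k+\sum_{j<m}\beta_j\hat v_j
\quad\text{with}\quad y_1=\dots=y_{m-1}=0,\quad\beta\ge0.
\end{align}
We have $\|Yy\|^2=\beta^2\hat\sigma_k^2+\sum_{j<m}\beta_j^2\hat\sigma_j^2$ and $\sum_{j=m}^ry_j^2=1-q(y)^2$. Thus \eqref{eq-lower} and \eqref{eq-upper} give
\begin{align}
\label{eq-sandwich}
\sigma_k^2+\sum_{j<m}(\sigma_j^2-\sigma_k^2)\beta_j^2-o(1)
\le\|Yy\|^2\le
f_m(q(y))-\sum_{m<j\le r}(\ell_m-\ell_j)y_j^2+o(1).
\end{align}
Recall that $f_m\le f_m(q_m)=\sigma_k^2$. Hence $\hat\sigma_k^2\le\|Yy\|^2\le\sigma_k^2+o(1)$, which together with \eqref{eq-lower} proves part \ref{part-values}.

Rearranging \eqref{eq-sandwich} gives
\begin{align}
\label{eq-slack}
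\sum_{j<m}(\sigma_j^2-\sigma_k^2)\beta_j^2
+\sum_{m<j\le r}(\ell_m-\ell_j)y_j^2
+\bigl[f_m(q_m)-f_m(q(y))\bigr]\le o(1).
\end{align}
The coefficients in both sums are positive constants and the bracket is nonnegative, so every term tends to zero. The first sum shows that $y=\hat v_k+o(1)$. The second, with the choice of $y$, shows that $y_j\to0$ for all $j\le r$ other than $m$. The bracket shows that $q(y)\to q_m$, and hence $y_m^2\to1-q_m^2$. Either $m=k$, or else $q_m=q_k=1$. In both cases,
\begin{align}
\langle\phi_j,\hat v_k\rangle^2\to\delta_{jk}(1-q_k^2),\qquad 1\le j\le r.
\end{align}
By \eqref{eq-rows}, $\hat\sigma_k\langle u_j,\hat u_k\rangle=\langle Y^\top u_j,\hat v_k\rangle=\sqrt{1+\ell_j}\,\langle\phi_j,\hat v_k\rangle+o(1)$. So \eqref{eq-fmax} yields
\begin{align}
\label{eq-left}
\langle u_j,\hat u_k\rangle\to\delta_{jk}c_k .
\end{align}

For part \ref{part-right}, we transpose. The squared nonzero singular values of $X$ are the eigenvalues of the $r$-by-$r$ matrix $(\sqrt{\ell_j\ell_k}\,\langle z_j,z_k\rangle)_{j,k}$, so they tend to the $\ell_k$. By the SVD of $X$, the matrix $\sqrt{n/p}\,Y^\top$ then follows the white model with aspect ratio $1/\gamma$, variances $\ell_k/\gamma$ and PCs $v_k$. This substitution preserves the condition $\ell_k>\sqrt\gamma$ and turns $c_k$ into $\tilde c_k$. Part \ref{part-right} is the square of \eqref{eq-left} for that matrix.

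\subsubsection{Inserting the weights}
\label{sec-weights}

Let $P=U_\perp U_\perp^\top$ and $e_k=P\hat u_k$. By \eqref{eq-left} and the orthonormality of the $\hat u_k$,
\begin{align}
\label{eq-residual}
\hat u_k=c_ku_k+e_k+o(1),\qquad\langle e_j,e_k\rangle\to\delta_{jk}s_k^2 .
\end{align}
Since $Y$ has a density, almost surely its nonzero singular values are distinct and $\langle u_k,\hat u_k\rangle\ne0$. Our sign convention therefore determines $\hat u_k$. If $O$ is an orthogonal matrix fixing $u_1,\dots,u_r$, then replacing $Y$ by $OY=X+OG$ preserves its law and sends each $e_k$ to $Oe_k$. Consequently, each vector $e=e_j\pm e_k$ has the same law as $\|e\|\,Pg/\|Pg\|$, where $g\sim N(0,I_p)$ is independent of $e$.

Let $M$ be deterministic and symmetric, with bounded operator norm. Apply \eqref{eq-tail} to $PMP$ and to $P$, whose traces are $\tr{M}+O(1)$ and $p-r$. It shows that $g^\top PMPg/g^\top Pg$ is within any fixed $\epsilon$ of $\tr{M}/p$, except with probability $O(n^{-3})$. As $\|e\|\le2$, it follows that almost surely $e^\top Me=\|e\|^2\,\tr{M}/p+o(1)$. Subtracting these relations for the two choices of sign,
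\begin{align}
e_j^\top Me_k=\langle e_j,e_k\rangle\,\tr{M}/p+o(1).
\end{align}
The choice $M=A$ gives $e_j^\top Ae_k\to\delta_{jk}s_k^2\mu_a$. The choice $M=Au_iu_i^\top A$, whose trace is bounded, gives $(u_i^\top Ae_k)^2\to0$ when $j=k$, for each $i\le r$. Substituting \eqref{eq-residual} into $u_j^\top A\hat u_k$ and $\hat u_j^\top A\hat u_k$ now proves part \ref{part-all}. Parts \ref{part-norm} and \ref{part-product} are its case $j=k$, because $u_k^\top Au_k\to1/\tau_k^a$. \qed

\subsection{Proof of Theorem \ref{thm-colored}}

We use a standard fact three times. Suppose $\langle x_j,x_k\rangle\to\delta_{jk}$, the numbers $d_k$ are bounded, and $M=\sum_{k=1}^rd_kx_kx_k^\top+o(1)$ is symmetric. By Gram--Schmidt and the min-max principle, the eigenvalues of $M$ are $d_1,\dots,d_r,0,\dots,0$, up to $o(1)$. If $d_k$ stays away from zero and from the other $d_j$, then the corresponding unit eigenvector is $\pm x_k+o(1)$. This is seen by expanding $(M-d_kI)x_k=o(1)$ in an eigenbasis of $M$.

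Take $x_k=Wu_k/\|Wu_k\|$ and $d_k=\ell_k\|Wu_k\|^2$, so that $W\Sigma_xW=\sum_kd_kx_kx_k^\top$. By hypothesis, the $x_k$ are asymptotically orthonormal and the $d_k$ are in decreasing order. Hence $d_k\to\ell_k^{\wh}$ and, with a suitable sign, $u_k^{\wh}=x_k+o(1)$. Multiplying by $W^{-1}$,
\begin{align}
\label{eq-unwhiten}
W^{-1}u_k^{\wh}=u_k/\|Wu_k\|+o(1).
\end{align}
Comparing directions gives part \ref{col-u}. Comparing norms gives part \ref{col-tau}, and then $d_k\to\ell_k^{\wh}$ gives part \ref{col-ell}. Part \ref{col-v} follows from the same fact, applied to
\begin{align}
(WX)^\top WX=\sum_{k=1}^rd_kz_kz_k^\top+o(1)
\qquad\text{and}\qquad
X^\top X=\sum_{k=1}^r\ell_kz_kz_k^\top .
\end{align}

Finally, \eqref{eq-unwhiten} shows that $u_j=\sqrt{\tau_j}\,W^{-1}u_j^{\wh}+o(1)$ and $(u_j^{\wh})^\top\Sigma_\ep u_k^{\wh}\to\delta_{jk}/\tau_k$. Apply part \ref{part-all} of Theorem \ref{thm-white} to $Y^{\wh}$, with $A=\Sigma_\ep=W^{-2}$:
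\begin{align}
\langle u_j,W^{-1}\hat u_k^{\wh}\rangle\to\delta_{jk}\frac{c_k^{\wh}}{\sqrt{\tau_k}},\qquad
\langle W^{-1}\hat u_j^{\wh},W^{-1}\hat u_k^{\wh}\rangle\to
\delta_{jk}\left(\frac{(c_k^{\wh})^2}{\tau_k}+(s_k^{\wh})^2\mu_\ep\right).
\end{align}
The last quantity in parentheses is positive, so normalizing the vectors $W^{-1}\hat u_k^{\wh}$ gives parts \ref{col-cos} and \ref{col-orth}. \qed

\end{document}
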